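# The Price of Perfect Selection: Lower Bounds for Generate-and-Select Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In generate-and-select (GaS) optimization, a generator proposes candidates after seeing the $k$ best evaluated points in order, and an acquisition rule chooses which candidates to evaluate. The regret splits into support, discovery, and selection errors. We show that eliminating the selection error can make the other two exponentially large in a power of the dimension, whatever the generator.

We study exact evaluations of a linear Gaussian process on a random library of $N$ points in $\mathbb R^d$, with $N$ superpolynomial in $d$ and $k=\lceil\log N\rceil$. A warm start of $d$ evaluations determines the objective, after which Thompson sampling selects perfectly. If $\log N=o(\sqrt d)$, every generator nevertheless needs $N^{1-o(1)}$ proposals to discover the optimum, even if it knows the library and remembers every context. The scale $\sqrt d$ is sharp: when $\log N\gg\sqrt d$, $N^{o(1)}$ proposals suffice. Without a warm start, the lower bound holds for $\log N=o(d^{1/5})$. On the hard warm-started instances, a simple generator and a deliberately imperfect selector that knows the library find the optimum in $O(d^2)$ rounds with high probability.

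## 1. Introduction

Sharma, Frazier, and Astudillo propose GaS as a modular way to combine large language models (LLMs) with Bayesian optimization. The LLM adds candidates to a pool, and an unmodified acquisition rule selects from it. Information returns to the LLM only through the *context*, an ordered list of the best evaluated points.

Their analysis bounds the errors of the two components separately. The selection error is controlled by information gain. The discovery error is of order $\sqrt{\log N}/p_{\rm dis}$, where $N$ is the number of reachable points and $p_{\rm dis}$ bounds from below the probability of proposing the best one. For a generator that ignores its context and draws $r$ uniform points per round, $1/p_{\rm dis}=N/r$. They suggest that accounting for the evolving context could give sharper guarantees.

We examine this possibility in what appears to be the most favorable case: *if the surrogate has learned the objective exactly, how much can the best generator gain from its context?*

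It can gain almost nothing. On the instances below, the best value among $N^\alpha$ adaptive proposals is, to first order, no larger than the best among $N^\alpha$ uniform draws. Yet the kernel has rank only slightly above $\log^2N$, so a method free to evaluate any point needs only $d+1$ evaluations.

The cause lies in the selection rule. Evaluating the best available candidate makes the context harder to enter, and a context that rarely changes tells the generator little. A rule that postpones good candidates can tell it much more.

**Contributions.** All results concern exact evaluations, contexts without numerical scores, and the random linear model of Section 2.

- We prove an $N^{1-o(1)}$ lower bound for every generator under greedy selection after a warm start. For smaller libraries, we extend it to Thompson sampling without a warm start (Section 3).
- For warm-started Thompson sampling with $k=\lceil\log N\rceil$, we locate the transition from $N^{1-o(1)}$ to $N^{o(1)}$ proposals at $\log N\asymp\sqrt d$ (Section 4.1).
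- We construct non-greedy rules that, with suitable generators, solve the hard warm-started instances in polynomially many rounds in $d$ (Section 4.2).

Appendix A discusses related work. Appendices B–D contain the proofs.

## 2. Problem setting

**Optimization objective.** Let $\mathcal X=\{1,\dots,N\}$ and $L=\log N$. The *library* $\Xi=(\xi_x)_{x\in\mathcal X}$ consists of independent $\mathcal N(0,I_d)$ embeddings. For an independent $\theta\sim\mathcal N(0,I_d)$, set
$$f(x)=\langle\theta,\xi_x\rangle/\sqrt d .$$
Given $\Xi$, this is a centered Gaussian process with a linear kernel. Let $x^*$ be its maximizer. Evaluations are exact. A *warm start* evaluates the points $1,\dots,d$ and places them in the pool, which determines $\theta$ almost surely.

**Generative model.** The context lists the $k$ best distinct evaluated points in order, without their values. Each round, the generator adds $r$ proposals to the cumulative pool $\mathcal X_t$. It may be any randomized function of the library and all contexts so far. It is *memoryless* if it uses only the library and the current context, as in Sharma et al., with $\Xi$ as their task-side information.

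**Surrogate model and acquisition rule.** A selection rule is *pool-based* if it uses only the proposals so far, their embeddings, the observations, and independent randomness. Thompson sampling is pool-based. We consider two greedy rules, each with a depth $\ell$.

- The *best-point rule* evaluates the maximizer of $f$ over $\mathcal X_t$, even if it has been evaluated before. Here $\ell=1$. After a warm start, Thompson sampling is exactly this rule.
- The *best-unevaluated rule* evaluates the $q$ best unevaluated pool points, for any batch size $q$. Here $\ell=k$.

**Regret.** With one evaluation $x_t$ per round, the decomposition of Sharma et al. satisfies
$$R_{\rm sup}(T)+R_{\rm dis}(T)=\sum_{t\le T}\mathbb E\Big[f(x^*)-\max_{\mathcal X_t}f\Big],\qquad R_{\rm sel}(T)=\sum_{t\le T}\mathbb E\Big[\max_{\mathcal X_t}f-f(x_t)\Big].$$
The best-point rule has $R_{\rm sel}=0$.

**Asymptotics.** Throughout, $d\to\infty$ and $\log d=o(L)$. "With high probability" (w.h.p.) means with probability $1-o(1)$ over all randomness. Given $\theta$, the values $f(x)$ are independent $\mathcal N(0,|\theta|^2/d)$ variables. Hence, w.h.p., $f(x^*)=(1+o(1))\sqrt{2L}$, and for fixed $\alpha\in(0,1)$ the best of $N^\alpha$ uniform proposals has value $(\sqrt\alpha+o(1))\sqrt{2L}$.

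## 3. Lower bounds

### 3.1. Overview

Counting the information in the contexts does not give the result. Their history can carry about $L^2$ bits, whereas about $L$ bits suffice to name $x^*$. We proceed in two steps.

1. **Few changes give no advantage.** Under any pool-based rule, $o(d/L)$ context changes leave the generator no better than uniform sampling, to first order.
2. **Greedy selection makes few changes.** A generator cannot arrange a long sequence of very small improvements.

### 3.2. Selection with an exact surrogate

**Theorem 1.** *Use a warm start and either greedy rule, and suppose $(k+\ell L)L=o(d)$. Fix $0<\alpha<\beta<1$, and let $d+rT\le N^\alpha$. Then, uniformly over generators,*
$$\max_{\mathcal X_T}f\le\sqrt{2\beta L}\qquad\text{w.h.p.}$$

For the best-point rule, it follows that
$$R_{\rm sup}(T)+R_{\rm dis}(T)\ge(1-\sqrt\alpha-o(1))\,T\sqrt{2L}.$$
Since $\alpha<1$ is arbitrary, for fixed $r$ and $T\ge N$ every generator has regret at least $N^{1-o(1)}$. The discovery bound of Sharma et al. for the uniform generator is $O(N\sqrt L)$. On these instances, neither a better generator nor a better analysis can improve that guarantee by more than a factor $N^{o(1)}$.

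The generator may be optimized separately for each library. Markov's inequality therefore shows that all but an $o(1)$ fraction of libraries are hard for every generator.

### 3.3. Selection without a warm start

**Theorem 2.** *Suppose $L^5=o(d)$ and $k=O(L)$, and start with no data. Fix a pool-based rule that makes one evaluation per round and follows the best-point rule once the evaluated embeddings span $\mathbb R^d$. Then the conclusion of Theorem 1 holds for the same $\alpha,\beta,T$.*

Thompson sampling satisfies these conditions.

## 4. Constructions

### 4.1. The threshold is sharp

**Theorem 3.** *Use a warm start and the best-point rule, and suppose $d=o(L^2)$ and $k\ge L$. For every fixed $\delta>0$, a memoryless generator with $r=1$ proposes $x^*$ within $N^\delta$ rounds w.h.p.*

Thus, for warm-started Thompson sampling with $k=\lceil L\rceil$, the number of proposals needed by the best generator is
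$$N^{1-o(1)}\quad\text{if }\log N\ll\sqrt d,\qquad\qquad N^{o(1)}\quad\text{if }\log N\gg\sqrt d .$$
This holds whether or not generators are allowed memory.

### 4.2. Imperfect selection removes the barrier

The *centroid generator* is memoryless and has $r=2$. It proposes one uniform point, together with the point outside the context whose embedding has the largest inner product with the sum of the context embeddings.

**Theorem 4.** *Use a warm start, and suppose $L^2=o(d)$.*

*(a) Let $k\ge L$ and $kL=o(d)$. With the centroid generator, a selection rule that knows the library evaluates $x^*$ in every round after round $d^2+k$, w.h.p.*

*(b) Let $k=r=1$. There are a pool-based rule and a generator with memory that evaluate $x^*$ in every round after round $d^4+d^2$, w.h.p.*

Both parameter ranges satisfy Theorem 1 for the best-point rule. For example, take $L\approx d^{0.49}$ and $k=\lceil L\rceil$. Perfect selection then needs $\exp((1-o(1))d^{0.49})$ proposals with any generator, while part (a) needs $O(d^2)$. Part (b) shows that the selector need not know the library if the generator has memory.

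## 5. Conclusion

The terms in the GaS regret decomposition cannot be minimized separately. In our model, zero selection error forces a search of almost the whole library on the exponential scale, whereas polynomially many imperfect selections suffice to discover the optimum. An evaluation can be useful solely because of its effect on the next prompt.

We do not treat contexts that display scores or observations with noise. Without a warm start, the range between $\log N\asymp d^{1/5}$ and $\log N\asymp d^{1/2}$ remains open.

## References

D. Agarwal, M. G. Arivazhagan, R. Das, S. Swamy, S. Khosla, and R. Gangadharaiah. Searching for optimal solutions with LLMs via Bayesian optimization. *ICLR*, 2025.

A. Andoni, P. Indyk, and M. Pătraşcu. On the optimality of the dimensionality reduction method. *FOCS*, 2006.

A. Belloni, E. X. Fang, and S. Shen. Anti-concentration inequalities for the difference of maxima of Gaussian random vectors. arXiv:2408.13348, 2024.

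A. Blum and M. Hardt. The Ladder: A reliable leaderboard for machine learning competitions. *ICML*, 2015.

H. Diwan, J. Gou, C. Musco, C. Musco, and T. Suel. Navigable graphs for high-dimensional nearest neighbor search: Constructions and limits. *NeurIPS*, 2024.

C. Doerr and J. Lengler. Introducing elitist black-box models: When does elitist selection weaken the performance of evolutionary algorithms? arXiv:1508.06802, 2015.

F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, 2003.

E. Nelson. The free Markoff field. *Journal of Functional Analysis*, 12:211–227, 1973.

R. Panigrahy, K. Talwar, and U. Wieder. Lower bounds on near neighbor search via metric expansion. *FOCS*, 2010.

G. Raskutti, M. J. Wainwright, and B. Yu. Restricted eigenvalue properties for correlated Gaussian designs. *JMLR*, 11:2241–2259, 2010.

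J. J. Rocchio. Relevance feedback in information retrieval. In *The SMART Retrieval System*, 1971.

S. Sharma, P. I. Frazier, and R. Astudillo. Generate-and-Select: A simple framework for Bayesian optimization with LLM proposals.

O. Teytaud and S. Gelly. General lower bounds for evolutionary algorithms. *PPSN*, 2006.

D. Unruh. Random oracles and auxiliary input. *CRYPTO*, 2007.

## A. Related work

### A.1. Elitist and comparison-based search

The closest precedent is Doerr and Lengler (2015), who prove exponential gaps between elitist and non-elitist search on specially constructed function classes. Their algorithms retain only the current population. Our lower bounds allow unlimited memory, concern a linear Gaussian objective, and determine the attainable value to first order.

Teytaud and Gelly (2006) bound comparison-based search by counting transcripts. Blum and Hardt (2015) use the fact that a rarely updated leaderboard has a short description. We use both ideas, although our transcripts are long enough to encode the optimum.

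### A.2. Nearest-neighbor search

Proposition 7 is an asymmetric communication bound in the spirit of Andoni et al. (2006). Hypercontractivity is an established tool in this area (Panigrahy et al., 2010). Setting aside a few exceptional library points resembles presampling (Unruh, 2007).

Diwan et al. (2024) show that graphs supporting greedy routing on random data need degree nearly $\sqrt N$. A generator is more general than a fixed graph, and our query $\theta$ is independent of the library.

### A.3. Gaussian margins and exemplar selection

Nazarov (2003) and Belloni et al. (2024) control Gaussian boundary and near-tie probabilities for fixed sets. Proposition 9 controls near-ties along an adaptive sequence, using a restricted eigenvalue inequality.

Averaging exemplars goes back to Rocchio (1971). Choosing exemplars close to a target, as in Theorem 4(a), is the idea behind BOPRO (Agarwal et al., 2025).

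## B. Acquisition rules

We reduce both greedy rules to a *ranking game* with parameters $\ell\le k\le w$.

The first $w$ proposals are fixed distinct points, and the player is told the $k$ best of them in order. The player then proposes points one at a time, up to a total of $n$. A proposal is an *update* if it is new and enters the $\ell$ best points proposed so far. The player learns whether each proposal is an update and, if so, its rank. Ties are broken by index.

A point is *listed* if it is an update or one of the initial $k$ best. The *margin* of an update is its value minus that of the point it displaces from the top $\ell$. Each margin is the increase in the sum of the top $\ell$ values, so
$$\text{sum of margins}\le2\ell\max_x|f(x)|.\tag{1}$$

**Lemma 5.** *With a warm start and either greedy rule, a player of the ranking game with $w=d$ can simulate any generator.*

*Proof.* The player submits each batch one point at a time. It suffices to reconstruct the contexts, and the first context is given.

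Under the best-point rule, the evaluated point is the known pool maximizer, which takes the best position in the context.

Under the best-unevaluated rule, consider evaluations one at a time. If the pool's top $k$ contains an unevaluated point, the best such point is evaluated. Its rank within the top $k$ is known, and it exceeds every point outside, so the new context is determined. Otherwise, the evaluated point lies below $k$ evaluated points and never enters either list. Finally, a current top-$k$ point has been in the top $k$ since its arrival, so the player knows by induction whether it has been evaluated. □

## C. Regret analysis

### C.1. Setup

We condition on the random seeds of the generator and selector. All bounds are uniform in these seeds. Fix $0<\alpha<\beta<1$, assume $n\le2N^\alpha$, and take $d$ sufficiently large. Put $\lambda=\sqrt{2\beta L}$, and call $x$ *high* if $f(x)>\lambda$. Let $\gamma$ be standard Gaussian measure on $\mathbb R^d$.

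We use two published results.

**Hypercontractivity (Nelson, 1973).** If two standard Gaussian vectors have cross-covariance $\rho I$, and $a,b>0$ satisfy $ab\ge\rho^2$, their joint law obeys
$$\mathbb P_\rho(A\times Q)\le\gamma(A)^{1/(1+a)}\gamma(Q)^{1/(1+b)}.\tag{2}$$

**Restricted eigenvalues (Raskutti et al., 2010, Theorem 1).** With probability at least $1-c'e^{-cd}$, for universal $c,c'>0$,
$$\Big|\sum_xa_x\xi_x/\sqrt d\,\Big|\ge\tfrac14\|a\|_2-9\sqrt{L/d}\,\|a\|_1\qquad\text{for all }a\in\mathbb R^N.\tag{3}$$

Call a library *regular* if (3) holds, any $d$ embeddings are linearly independent, and every $|\xi_x|^2\le1.1d$. When $L=o(d)$, the library is regular w.h.p. Given a regular library, $\max|f|<2\sqrt L$ both in expectation and w.h.p.

### C.2. Bounding the value of few signals

A *protocol* has $n$ steps. At each step, the generator proposes a point as a function of $\Xi$ and the earlier signals. It then receives a signal in $\{0,\dots,N\}$. The signal is a fixed measurable function of $\theta$, the proposals so far, and their embeddings.

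Fix $\alpha'\in(\alpha,\beta)$ and $\epsilon>0$ with $(1-4\epsilon)\beta>\alpha'$. Let $B=\{z:|z|^2\le(1+\epsilon)d\}$. Given $K>0$, define for each set $A$ with $\gamma(A)\ge e^{-K}$ the *exceptional set*
$$Q(A)=\Big\{\xi\in B:\ \gamma\{\theta\in A\cap B:\langle\theta,\xi\rangle>\lambda\sqrt d\}>N^{-\alpha'}\gamma(A)\Big\}.$$
For smaller $A$, put $Q(A)=\emptyset$.

**Lemma 6.** *If $K=o(d)$ and $L=o(d)$, then $\gamma(Q(A))\le N^{-3}$ for every measurable $A$.*

*Proof.* Suppose $Q=Q(A)$ has larger measure, and set $\rho=\lambda/\sqrt d=o(1)$. Applying (2) with $a=\rho\sqrt{3L/K}$ and $b=\rho\sqrt{K/(3L)}$ gives
$$\mathbb P_\rho(A\times Q)\le\gamma(A)\gamma(Q)e^{aK+3bL}=\gamma(A)\gamma(Q)N^{o(1)},$$
because $aK+3bL=O(L\sqrt{K/d})$.

The density of $\mathbb P_\rho$ relative to $\gamma\otimes\gamma$ is
$$(1-\rho^2)^{-d/2}\exp\left(\frac{2\rho\langle\theta,\xi\rangle-\rho^2(|\theta|^2+|\xi|^2)}{2(1-\rho^2)}\right).$$
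If $\theta,\xi\in B$ and $\langle\theta,\xi\rangle>\lambda\sqrt d$, this is at least $e^{\lambda^2/2-2\epsilon\lambda^2}=N^{(1-4\epsilon)\beta}$. The definition of $Q$ then gives
$$\mathbb P_\rho(A\times Q)\ge N^{(1-4\epsilon)\beta-\alpha'}\gamma(A)\gamma(Q),$$
a contradiction. □

**Proposition 7.** *Suppose $u\ge1$ and $uL=o(d)$. Uniformly over protocols, w.h.p. no high point is proposed while at most $u$ nonzero signals have been received.*

*Proof.* Take $K=3uL$. For a sequence $\pi\in\mathcal X^n$ and a signal string $\omega$, let $A(\pi,\omega)$ be the set of $\theta$ for which the signals in response to $\pi$ begin with $\omega$. This set depends only on the embeddings of the points in $\pi$.

**Exceptional library points are few.** There are at most $nN\le N^2$ ways to extend $\omega$ by a possibly empty run of zeros and one nonzero signal. Let $Q^+(\pi,\omega)$ be the union of $Q(A(\pi,\omega'))$ over these extensions $\omega'$. By Lemma 6, its measure is at most $1/N$. Define
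$$J(\pi,\omega)=\{x:x\text{ occurs in }\pi\}\cup\{x:\xi_x\in Q^+(\pi,\omega)\}.$$

For fixed $(\pi,\omega)$, the embeddings outside $\pi$ are independent of $Q^+(\pi,\omega)$. The probability that at least $m$ of them lie in it is at most $\binom NmN^{-m}\le1/m!$. Take $m=\lceil4nL\rceil$, so that $1/m!\le N^{-4n}$. There are at most $N^{3n}$ pairs $(\pi,\omega)$. Hence, w.h.p.,
$$|J(\pi,\omega)|\le6nL\qquad\text{for all }(\pi,\omega).$$
Also, w.h.p. every embedding lies in $B$ and none lies in $Q(\mathbb R^d)$. Fix a library with these properties.

**The actual run.** Let $\omega_j$ be the signal string through the $j$th nonzero signal, when it exists, with $\omega_0$ empty. Let $\pi_j$ be the sequence that the generator produces when given $\omega_j$ followed by zeros. Write $A_j=A(\pi_j,\omega_j)$ and $J_j=J(\pi_j,\omega_j)$.

For each $j$, the string $\omega_j$ has at most $N^{2j}$ possible values. Each occurs exactly when $\theta$ lies in the corresponding set $A_j$, so these sets are disjoint. Therefore
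$$\mathbb P\big(\gamma(A_j)<e^{-K}\text{ for some }j\le u\big)\le(u+1)N^{2u}e^{-K}=o(1).$$
Also, $\theta\in B$ w.h.p.

Outside these two failure events, consider the event that some $J_j$ with $j\le u$ contains a high $x$ with $\xi_x\notin Q(A_j)$. Using the definition of $Q$ and summing over the disjoint sets $A_j$, its probability is at most
$$(u+1)\cdot6nL\cdot N^{-\alpha'}=o(1).$$
Exclude this event as well.

**Induction.** The set $Q(A_0)$ contains no embedding of a high point. If the same holds for $Q(A_j)$, then $J_j$ contains no high point.

The sequences $\pi_j$ and $\pi_{j+1}$ agree through the step of the next nonzero signal. Thus $A_{j+1}=A(\pi_j,\omega_{j+1})$, and every $x$ with $\xi_x\in Q(A_{j+1})$ belongs to $J_j$. This continues the induction. Each proposal made after exactly $j$ nonzero signals also belongs to $J_j$, so none is high. □

### C.3. Bounding the number of signals

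Fix a regular library and a deterministic player of the ranking game. To justify differentiation, replace $f$ by $f^\varsigma=f+\varsigma W$, where $W\sim\mathcal N(0,I_N)$ is independent and $\varsigma>0$ is small. The values of $f$ are almost surely distinct, so $f^\varsigma$ has the same ordering for all sufficiently small $\varsigma$. The bounds of Proposition 9 therefore pass to $f$ by Fatou's lemma.

Call $C\subseteq\mathbb R^N$ an *$s$-cell* if it has two properties:

- it is invariant under adding the same constant to all coordinates;
- it is closed under decreasing any coordinate outside some fixed set of at most $s$ indices.

The value vectors producing a given transcript with at most $s$ listed points form an $s$-cell. This remains true if the transcript also records which margins exceed specified levels.

Write $p_C(z)=\mathbb P(f^\varsigma+z\in C)$ and $\mathbf 1_C=\mathbf 1\{f^\varsigma\in C\}$.

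**Lemma 8.** *If $sL=o(d)$, every $s$-cell satisfies $\|\nabla p_C(0)\|_2\le5\,|\mathbb E[\theta\mathbf 1_C]|$.*

*Proof.* Let $a=\nabla p_C(0)$. The first property gives $\sum_xa_x=0$. The second shows that at most $s$ coordinates of $a$ are positive. Hence
$$\|a\|_1=2\sum_x(a_x)_+\le2\sqrt s\,\|a\|_2.$$
Gaussian integration by parts in $\theta$ gives $\mathbb E[\theta\mathbf 1_C]=\sum_xa_x\xi_x/\sqrt d$. By (3), its norm is at least $(\frac14-18\sqrt{sL/d})\|a\|_2\ge\|a\|_2/5$. □

We also need a standard estimate. If $C_1,\dots,C_M$ are disjoint events inside an event $E$ of probability $p$, then
$$\sum_j|\mathbb E[\theta\mathbf 1_{C_j}]|\le p\sqrt{2\log((M+1)/p)}.\tag{4}$$
Indeed, the left side is at most $p\,\mathbb E[Z\mid E]$, where $Z=\max(0,\max_j\langle\theta,v_j\rangle)$ for suitable fixed unit vectors $v_j$. Jensen's inequality gives $e^{t\mathbb E[Z\mid E]}\le(M+1)e^{t^2/2}/p$. Optimizing over $t>0$ proves (4).

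**Proposition 9.** *Stop the ranking game at its $u$th update if that occurs, and let $U\le u$ be the number of updates. Put $s=k+u$, and suppose $sL=o(d)$.*

*(a) $\mathbb EU\le12\sqrt{\ell sL}$.*

*(b) If $w=k=\ell=1$ and $u/L^2\to\infty$, then $\mathbb P(U=u,\ \max|f|<2\sqrt L)\le2e^{-u}$.*

*Proof of (a).* For $y>0$, *mark* the updates whose margin exceeds $y$. Let $H_x(y)$ be the probability that $x$ is marked, and let $H=\sum_xH_x$. Then $H(0+)=\mathbb EU$, and (1) gives $H(y)\le4\ell\sqrt L/y$.

A marked transcript specifies the initial list and the time, rank, and mark of each update. There are at most $N^k(2n\ell+1)^u\le N^s$ such transcripts, and each is an $s$-cell.

If $x$ is not an initial point, changing its value does not affect the run before its first proposal. Adding $h$ to that value, with $|h|<y$, therefore changes its marking probability to $H_x(y-h)$. Differentiating at $h=0$ gives
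$$-H_x'(y)=\sum_{C:\ x\text{ is marked in }C}\partial_xp_C(0).$$
Each transcript has at most $s$ marked points. Summing over $x$ and applying Cauchy–Schwarz, Lemma 8, and (4),
$$-H'(y)\le\sqrt s\sum_C\|\nabla p_C(0)\|_2\le5\sqrt s\sqrt{2\log(N^s+1)}\le8s\sqrt L.$$
Thus $\mathbb EU\le4\ell\sqrt L/y+8s\sqrt L\,y$. Take $y=\sqrt{\ell/s}$.

*Proof of (b).* Call a margin *small* if it is at most $y_0=1/(400\sqrt{uL})$. A *history* is a transcript through the $j$th update, for some $0\le j<u$, that records which margins were small. There are at most $N^u$ histories. Those of probability below $N^{-2u}$ are therefore reached with total probability at most $e^{-u}$.

Fix any other history $E$. For $y>0$, let $C_t(y)\subseteq E$ be the event that the next update occurs at step $t$ with margin above $y$. These are disjoint $s$-cells. The point proposed at step $t$ is determined by $E$ and $t$, and must be new. As in part (a), increasing its value by $h$ replaces $y$ by $y-h$. Lemma 8 and (4) give
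$$-\frac{d}{dy}\sum_t\mathbb P(C_t(y))\le5\,\mathbb P(E)\sqrt{6uL}.$$
Integrating over $(0,y_0)$ shows that, given $E$, the probability of a next update with small margin is at most $13/400<1/(4e^2)$.

A union bound over subsets of updates now shows that the probability of at least $u/2$ small margins, without reaching an excluded history, is at most $2^u(4e^2)^{-u/2}=e^{-u}$. If instead $u/2$ margins exceed $y_0$, their sum is at least $\sqrt{u/L}/800>4\sqrt L$. By (1), this contradicts $\max|f|<2\sqrt L$. □

### C.4. Main results

*Proof of Theorem 1.* Choose an integer $u$ with $k+\ell L=o(u)$ and $uL=o(d)$. By Lemma 5, it suffices to consider the ranking game. Proposition 9(a) and Markov's inequality show that it has fewer than $u$ updates w.h.p.

This game is a protocol. To announce the initial list, insert $k$ repeated proposals whose signals name its entries. Thereafter, the signal is the rank of an update and is zero otherwise. There are at most $2N^\alpha$ steps, and w.h.p. at most $k+u$ nonzero signals. Proposition 7 completes the proof. □

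*Proof of Theorem 2.* Describe each context change by the pool position of the entering point and its rank. Attach this signal to the last proposal of the round. The rule is pool-based and $nk\le N$, so the run is a protocol. By Proposition 7, it suffices to show that w.h.p. there are $o(d/L)$ changes.

**The learning phase.** This phase lasts until $d$ distinct points have been evaluated or the run ends. Given the library and the past, the value of the $j$th distinct point is Gaussian. Its standard deviation $\sigma_j$ is $d^{-1/2}$ times the distance from its embedding to the span of the preceding ones.

Let $m=\lceil2\sqrt{dL}\rceil$ and $\sigma_0=\frac1{10}\sqrt{m/d}$. For a fixed sequence of $d$ distinct points, the variables $d\sigma_j^2$ are independent with laws $\chi^2_{d-j+1}$. For $j\le d-m$, Chernoff's bound gives
$$\mathbb P(\sigma_j\le\sigma_0)\le(e/100)^{m/2}\le e^{-m}.$$
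Take a union bound over sequences and subsets of indices. Except with probability $(2N)^de^{-m^2}=o(1)$, every sequence has at most $2m$ indices with $\sigma_j\le\sigma_0$. Fix a regular library with this property.

Consider $j>k$ with $\sigma_j>\sigma_0$. The context changes when the new value exceeds the current $k$th best. Let $z_j$ be this threshold in standard units, and put $\bar z=2\sqrt{\log d}$.

- If $z_j>\bar z$, a change has conditional probability at most $d^{-2}$.
- If $z_j\le\bar z$, then given a change, its margin exceeds $\sigma_0/\bar z$ with probability at least $e^{-3}$. This holds because the standard normal hazard rate is at most $3\bar z$ on $(-\infty,\bar z+1/\bar z]$.

As in (1), the margins have expected sum at most $4k\sqrt L$. The expected number of changes in this phase is therefore at most
$$k+2m+1+4e^3k\sqrt L\,\bar z/\sigma_0=O(m),$$
using $k=O(L)$ and $L^5=o(d)$.

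Since $mL^2=o(d)$, we may choose an integer $u_1$ with $m=o(u_1)$ and $u_1L^2=o(d)$. The phase has at most $u_1$ changes w.h.p.

**The greedy phase.** A learning phase with at most $u_1$ changes has at most $N^{2u_1+1}$ possible descriptions, each consisting of its context history and ending time.

Each description defines a player of the ranking game with $w=k=\ell=1$. The player first feeds the prescribed contexts to the generator. After the prescribed ending time, it moves the pool maximizer to the best position in the context at the end of each round. This player is defined for every $\theta$, and it reproduces the actual run whenever its description is the true one.

Take $u=\lceil(2u_1+2)L\rceil$, so that $u/L^2\to\infty$ and $uL=o(d)$. By Proposition 9(b), the probability that any of these players makes $u$ updates is at most
$$2N^{2u_1+1}e^{-u}+\mathbb P(\max|f|\ge2\sqrt L)=o(1).$$
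The whole run therefore has at most $u_1+u+1=o(d/L)$ changes w.h.p. □

## D. Details of the constructions

### D.1. Centroid estimates

Let $e=\theta/|\theta|$, and write $\xi_x=g_xe+\zeta_x$ with $\zeta_x\perp e$. Given $\theta$, the $g_x$ and $\zeta_x$ are independent standard Gaussians on $\mathbb R$ and $e^\perp$, respectively. The ordering of $f$ is that of $g$.

We use the following standard facts about independent normal variables.

- W.h.p., $\max|g_x|\le2\sqrt L$ and the best warm-start point has $g_x\ge1$.
- For fixed $c\in(0,1)$, w.h.p. $N^{1-c+o(1)}$ points have $g_x\ge\sqrt{2cL}$.
- The gap between the two largest $g_x$, multiplied by $\sqrt{2L}$, converges in law to a standard exponential variable.

By symmetry and a union bound,
$$\mathbb P(\text{fewer than }pN\text{ points beat the whole warm start})\le dp+d/N.\tag{5}$$

Suppose a set $S$ of size $u$ is chosen using only $\theta$, $g$, and independent randomness. Put $v=\sum_{x\in S}\xi_x$ and $G=\sum_{x\in S}g_x$. Then w.h.p.
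$$|\langle v,\xi_x\rangle-Gg_x|\le3\sqrt{udL}\qquad\text{for all }x\notin S.\tag{6}$$
Indeed, the difference is $\langle\sum_{y\in S}\zeta_y,\zeta_x\rangle$. The first vector has squared norm at most $2ud$ w.h.p., and a Gaussian union bound over $x\notin S$ gives (6).

### D.2. Proof of Theorem 3

Fix $0<a<\min(1/4,\delta/3)$, and let $u=\lceil aL\rceil$. The generator proposes uniformly while its context has fewer than $u$ points outside the warm start. Otherwise, it lets $S$ be the $u$ lowest-ranked such points. It then proposes uniformly from a shortlist of the $\lceil N^a\rceil$ points outside $S$ with the largest $\langle v,\xi_x\rangle$.

**Uniform proposals.** The newly evaluated points are exactly the successive records. Let $R_j$ count the library points better than the $j$th record, with $R_0$ referring to the warm start. By (5), $R_0=N^{1-o(1)}$ w.h.p.

Each record is uniform among the improving points, so we may write $R_j=\lfloor R_{j-1}V_j\rfloor$ with independent uniform $V_j\in(0,1)$. Thus $R_j$ differs from $R_0V_1\cdots V_j$ by at most $j$. The law of large numbers gives, w.h.p.,
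$$R_u=N^{1-a+o(1)},\qquad R_{\lceil u/2\rceil}=N^{1-a/2+o(1)}.$$
Given the ranks, the waiting times have means $N/R_j$. This phase therefore lasts at most $N^{a+o(1)}$ rounds w.h.p.

All $u$ records have positive $g_x$, and the last half have $g_x\ge\sqrt{aL/2}$. Hence $G=\Omega(L^{3/2})$.

**The shortlist.** By (6), the scores $\langle v,\xi_x\rangle/G$ approximate $g_x$ within $O(\sqrt{d/L})=o(\sqrt L)$. Any point outside $S$ scoring above $x^*$ thus has $g_x\ge(1-o(1))\sqrt{2L}$. There are $N^{o(1)}$ such points, so $x^*$ is on the shortlist.

Uniform draws from this shortlist first visit its points in a uniformly random order. The number of records in that order has mean and variance at most $aL+2$, so it is at most $2aL$ w.h.p. Since $u+2aL\le k$, no record leaves the context, and $S$ stays fixed. The generator then draws $x^*$ within $N^{2a}$ further rounds w.h.p. □

### D.3. Proof of Theorem 4

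In both parts, the uniform proposals used below are distinct and avoid $x^*$ w.h.p., because $N$ is superpolynomial in $d$.

**Part (a).** The selector computes $x^*$ from the warm start and the library. Put $e^*=\zeta_{x^*}/|\zeta_{x^*}|$ and $h_x=\langle e^*,\xi_x\rangle$. Given $\theta$, $g$, and $\zeta_{x^*}$, the variables $h_x$ for $x\ne x^*$ are independent standard normals.

For $d^2$ rounds, the selector re-evaluates the best warm-start point. By (5) with $p=\sqrt k/d^{3/2}$, w.h.p. at least $\sqrt{dk}/2$ uniform proposals beat the warm start. Each has $h_x\ge4$ independently with constant probability. Since $k=o(d)$, w.h.p. at least $k$ qualify.

The selector evaluates the first $k$ that qualify. These form the next context, $S$. Their centroid satisfies
$$\langle v,\xi_{x^*}\rangle\ge4k|\zeta_{x^*}|=(4-o(1))k\sqrt d.$$

The set $S$ is independent of the embedding components orthogonal to $e$ and $e^*$, so the argument for (6) applies to those components. Also, w.h.p. $|g_x|,|h_x|\le2\sqrt L$ for every $x\ne x^*$. Therefore, for all $x\notin S\cup\{x^*\}$,
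$$\langle v,\xi_x\rangle\le8kL+3\sqrt{kdL}\le(3+o(1))k\sqrt d,$$
using $L\le k$ and $L=o(\sqrt d)$. The next centroid proposal is $x^*$, which the selector evaluates from then on.

**Part (b).** For $d^4$ rounds, the generator proposes uniformly and the selector re-evaluates the best warm-start point. By (5) with $p=d^{-3/2}$, w.h.p. at least $d^2$ proposals beat the warm start.

The selector evaluates the first $d^2$ of these in increasing order of value, while the generator repeats an old proposal. Each becomes the context in turn, so the generator learns the whole set $S$.

Here $G\ge d^2$. By (6), the scores $\langle v,\xi_x\rangle/G$ approximate $g_x$ within $3\sqrt{L/d}=o(L^{-1/2})$. W.h.p. this is less than half the gap between the two largest $g_x$. The generator proposes the highest-scoring point outside $S$, which is therefore $x^*$. The selector then switches to the best-point rule. □
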